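\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive Parameters Are Exactly as Powerful as Random Ones:\\
A Minimax Equality and the Exponent $2/3$ for Regular Heavy-Ball Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods such as the UGM scheme of Zhou, Ma and Yang can select their scalar parameters from information observed during the run. We determine what this freedom is worth on $L$-smooth, $\mu$-strongly convex functions of unrestricted dimension. For every family of linear-span methods and every horizon, the best worst-case error of parameters chosen with complete knowledge of the objective equals the best worst-case expected error of a random schedule drawn in advance. One function certifies this value against all parameter choices at once. In particular, every deterministic first-order algorithm is matched by random fixed-step methods. We then apply the equality to UGM without its gradient descent step, which is the heavy-ball iteration. If its parameters vary within bounded factors, the optimal number of iterations is $\kappa^{2/3}$ up to logarithms, where $\kappa=L/\mu$. An explicit random schedule attains this order, and no adaptive choice improves on it.
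\end{abstract}

\section{Introduction}
Fix $0<\mu<L$, put $\kappa=L/\mu$, and write $\F$ for the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. We study the minimization of $f\in\F$, whose minimizer and minimum are denoted by $x^*$ and $f_*$. Zhou, Ma and Yang \cite{ZMY26} write Polyak's heavy-ball method \cite{P64} as a long gradient step followed by two averages:
\begin{equation}\label{hb}\tag{HB}
z^{k+1}=q_kz^k+(1-q_k)\Big(x^k-\frac1\mu\nabla f(x^k)\Big),\qquad
x^{k+1}=\frac{\theta_kx^k+z^{k+1}}{1+\theta_k},\qquad z^0=x^0.
\end{equation}
Their scheme UGM replaces $x^k$ in the second average by the gradient descent (GD) step $x^k-\nabla f(x^k)/L$. It contains Nesterov's method \cite{N83}, so it can halve the error in $O(\sqrt\kappa)$ iterations. They attribute acceleration to this inserted step, and they propose rules that select $\theta_k$ from inner products computed along the run.

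Two questions arise. What can such rules gain over parameters that ignore the function? And how far can they substitute for the GD step? Three lines of earlier work are relevant.
\begin{itemize}
\item \textbf{Fixed parameters.} Polyak's tuning can cycle on $\F$ \cite{LRP16}, and no fixed tuning has a worst-case asymptotic rate better than $1-O(1/\kappa)$ \cite{GTD25}.
\item \textbf{Predetermined schedules.} For smooth convex functions, Ma and Zhang \cite{MZ26} prove a lower bound of order $N^{-(1+\sqrt5)/2}/\log N$ for deterministic heavy-ball schedules of length $N$. The hard function may depend on the schedule, so the bound does not cover adaptive or random choices. He and Zhang \cite{HZ26} obtain expected error $O(N^{-3/2})$ with random schedules, which corresponds to $\kappa^{2/3}$ iterations after restarts.
\item \textbf{Removing adaptivity.} On quadratics, conjugate gradients and the Chebyshev method have the same worst case \cite{G79}. Drori and Taylor \cite{DT20} convert performance estimates for exact subspace searches into fixed-step methods with the same guarantee. For several error measures, matching lower bounds show that a fixed-step method is optimal \cite{D17,DT22,GJP26}. These results concern particular search rules or error measures. They do not treat arbitrary rules within a prescribed family such as \eqref{hb}.
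\end{itemize}

\subsection{Main results and contributions}
Call parameters $q_k\in[0,1)$, $\theta_k\ge0$ \emph{$R$-regular} if, in each of the sequences $(1-q_k)$ and $(1+\theta_k)$, the largest term is at most $R$ times the smallest. Their magnitude and order are otherwise free.
\begin{enumerate}
\item[(i)] In Section~\ref{sec:minimax} we prove that adaptive and random parameters have exactly the same optimal worst-case guarantee. The family of methods is arbitrary: coefficients may be negative or unbounded, and the adaptive rule may know $f$ completely.
\item[(ii)] In Section~\ref{sec:upper} we give $4$-regular random parameters for which \eqref{hb} converges in expectation at the rate $1-\Omega(\kappa^{-2/3})$. The use of randomization and the exponent are due to \cite{HZ26}. Our contribution is to attain the exponent with regular parameters and no restarts.
\item[(iii)] In Section~\ref{sec:lower} we show that on a single function, no $R$-regular choice halves the error in $N\le\kappa^{2/3}/(R\log\kappa)^{O(1)}$ steps. We know of no earlier matching lower bound for random or adaptive heavy-ball schedules.
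\end{enumerate}
Table~\ref{tab} summarizes the consequences. Regularity is needed for our proof of (iii), and we leave the exponent for unrestricted parameters open.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Method & Parameters & Iterations per halving & Ref.\\
\midrule
\eqref{hb} & fixed & $\Theta(\kappa)$, asymptotically & \cite{GTD25}\\
\eqref{hb} & $R$-regular, random & $\widetilde\Theta(\kappa^{2/3})$ & this work\\
\eqref{hb} & $R$-regular, chosen knowing $f$ & $\widetilde\Theta(\kappa^{2/3})$ & this work\\
UGM & fixed & $\Theta(\sqrt\kappa)$ & \cite{N83,NY83}\\
\bottomrule
\end{tabular}
\caption{Optimal worst-case complexity on $\F$. Here $R\ge4$ is fixed and $\widetilde\Theta$ hides powers of $\log\kappa$.}
\label{tab}
\end{table}

\subsection{Preliminaries and notation}
Functions are defined on real Hilbert spaces. Constants implied by $O(\cdot)$ are absolute. Every $f\in\F$ satisfies
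\begin{equation}\label{basic}
\max\Big\{\frac\mu2\|x-x^*\|^2,\frac{\|\nabla f(x)\|^2}{2L}\Big\}\le f(x)-f_*\le\ip{\nabla f(x)}{x-x^*}-\frac\mu2\|x-x^*\|^2 .
\end{equation}
A \emph{schedule} of length $N$ is a real array $\pi=(\pi_{k,i})_{0\le i<k\le N}$. It generates
\begin{equation}\label{span}
x^k=x^0-\sum_{i<k}\pi_{k,i}\nabla f(x^i),\qquad 1\le k\le N.
\end{equation}
Each parameter sequence of \eqref{hb} or UGM defines a schedule. We write $\Pi_{N,R}$ for the schedules of \eqref{hb} with $R$-regular parameters.

An \emph{error measure} is a nonzero, nonnegative combination of $f(x)-f_*$, $\|x-x^*\|^2$ and $\|\nabla f(x)\|^2$. Fix two of them, $\Delta_0$ and $\Delta_1$. An \emph{instance} $I$ is a function $f\in\F$ together with a point $x^0$ such that $\Delta_0(x^0)\le1$. Put $e(\pi,I)=\Delta_1(x^N)$. For a nonempty set $\Pi$ of schedules of length $N$, define
\[
v_{\rm ad}(\Pi)=\sup_I\inf_{\pi\in\Pi}e(\pi,I),\qquad
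v_{\rm ran}(\Pi)=\inf_\nu\sup_I\E_{\pi\sim\nu}\,e(\pi,I),
\]
where $\nu$ ranges over finitely supported distributions on $\Pi$. In the first value the schedule is chosen after the instance, so no adaptive rule within $\Pi$ can do better. In the second it is drawn without any information about the instance.

\section{Random schedules match adaptive rules}\label{sec:minimax}
A schedule applies the same scalars to every block of a direct sum of functions. Its error on the sum is therefore a weighted sum of its errors on the blocks. Thus a distribution over instances is itself an instance, and an adversary loses nothing by revealing it.

To treat arbitrary families $\Pi$, we also need compactness on the side of the instances. We obtain it from the interpolation theorem of \cite{THG17,AM17}, whose short proof we include.

\begin{lemma}\label{lem:interp}
Let $(x_s,g_s,f_s)_{s\in S}$ be any family in $\mathcal H\times\mathcal H\times\R$. Put $M=L-\mu$, $\tilde g_s=g_s-\mu x_s$ and $\tilde f_s=f_s-\frac\mu2\|x_s\|^2$. Some $f\in\F$ has $f(x_s)=f_s$ and $\nabla f(x_s)=g_s$ for all $s$ if and only if
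\begin{equation}\label{interp}
\tilde f_t\ge\tilde f_s+\ip{\tilde g_s}{x_t-x_s}+\frac1{2M}\|\tilde g_t-\tilde g_s\|^2\qquad\text{for all }s,t\in S.
\end{equation}
\end{lemma}
\begin{proof}
Necessity is the standard inequality for the convex $M$-smooth function $f-\frac\mu2\|\cdot\|^2$. For sufficiency, put $y_s=x_s-\tilde g_s/M$ and
\[
\varphi(y)=\sup_s\Big\{\tilde f_s-\frac{\|\tilde g_s\|^2}{2M}+\ip{\tilde g_s}{y-y_s}\Big\}.
\]
Condition \eqref{interp} says that the supremum at $y_t$ is attained by $s=t$. Hence $\varphi$ is proper, closed and convex, and $\tilde g_t\in\partial\varphi(y_t)$. The Moreau envelope $\min_y\{\varphi(y)+\frac M2\|\cdot-y\|^2\}$ is convex and $M$-smooth, with value $\tilde f_t$ and gradient $\tilde g_t$ at $x_t$. Adding $\frac\mu2\|\cdot\|^2$ gives $f$.
\end{proof}

\begin{theorem}\label{thm:minimax}
For every $N$, every pair of error measures and every nonempty set $\Pi$ of schedules,
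\[
v_{\rm ad}(\Pi)=v_{\rm ran}(\Pi)=:v(\Pi).
\]
There is an instance $I_*$ with $e(\pi,I_*)\ge v(\Pi)$ for all $\pi\in\Pi$. If $\Pi$ is bounded and $\varepsilon>0$, there is a finite-dimensional instance $I$ with $e(\pi,I)\ge v(\Pi)-\varepsilon$ for all $\pi\in\Pi$.
\end{theorem}
\begin{proof}
An average is at least an infimum, so $v_{\rm ad}\le v_{\rm ran}$. For the reverse inequality, translate every instance so that $x^*=0$ and $f_*=0$. Let $S=\{*\}\cup(\Pi\times\{0,\dots,N\})$. Running all schedules on an instance gives a point $x_s$, a gradient $g_s$ and a value $f_s$ for each $s\in S$, where $*$ labels the minimizer. The \emph{record} of the instance is the collection of all values $f_s$ and all inner products among these vectors. It has the following properties.
\begin{enumerate}
\item[(a)] Every finite Gram matrix is positive semidefinite.
\item[(b)] We have $x_*=g_*=0$ and $f_*=0$, the point $x_{(\pi,0)}$ does not depend on $\pi$, and \eqref{span} holds for each $\pi$.
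\item[(c)] The inequalities \eqref{interp} hold, and $\Delta_0\le1$ at the initial point.
\end{enumerate}
Each vector identity in (b) is the vanishing of a squared norm. Thus (a)--(c) form a system of linear equalities and non-strict linear inequalities, each involving finitely many entries. Its solution set $\mathcal K$ is convex and closed in the product topology.

Every element of $\mathcal K$ is the record of an instance. Indeed, by (a) its inner products are realized by vectors in a Hilbert space. Lemma~\ref{lem:interp} supplies $f$, and (b) shows that these vectors are the runs of the schedules on $f$. Moreover, $\Delta_0(x^0)\le1$ bounds $\|x^0\|$, and $\|\nabla f(x)\|\le L\|x\|$. By induction in \eqref{span}, each entry of the record has a bound that is independent of the instance. Tychonoff's theorem shows that $\mathcal K$ is compact. Each $e(\pi,\cdot)$ is a continuous linear function on $\mathcal K$.

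Let $\Pi_0\subset\Pi$ be finite. The vectors $(e(\pi,I))_{\pi\in\Pi_0}$ form a compact convex subset of $\R^{\Pi_0}$. Suppose it misses $[v_{\rm ran},\infty)^{\Pi_0}$. Strict separation then gives a probability vector $\nu$ on $\Pi_0$ with $\sup_I\E_\nu e(\pi,I)<v_{\rm ran}$, a contradiction. So the closed sets $\{e(\pi,\cdot)\ge v_{\rm ran}\}\subset\mathcal K$ have the finite intersection property. A common point gives $I_*$, and hence $v_{\rm ad}\ge v_{\rm ran}$.

If $\Pi$ is bounded, induction in \eqref{span} shows that $e(\cdot,I)$ is Lipschitz on $\Pi$, uniformly in $I$. Take a sufficiently fine finite net of $\Pi$, and restrict $I_*$ to the span of the points and gradients generated by that net. These runs are unchanged, which proves the last claim.
\end{proof}

The next consequence uses the resisting rotation of Nemirovski and Yudin \cite{NY83}.

\begin{corollary}\label{cor:blackbox}
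Suppose a deterministic algorithm on $\R^n$, $n\ge2N+3$, makes $N$ queries to $(f,\nabla f)$ and returns a point with $\Delta_1\le v$ on every instance. Then, for each $\varepsilon>0$, some finitely supported distribution of schedules has expected error at most $v+\varepsilon$ on every instance in every dimension.
\end{corollary}
\begin{proof}
Let $\Pi$ be the set of all schedules, and let $f$ be the function of $I_*$. Translate both spaces so that the initial point is $0$. We build an isometry $U$ from $V_k=\operatorname{span}\{\nabla f(x^i):i<k\}$ into $\R^n$.

Given the query $\xi^k$, put $x^k=U^*\xi^k\in V_k$ and $r^k=\xi^k-Ux^k$. Extend $U$ to $V_{k+1}$, sending any new direction to a vector orthogonal to $\xi^0,\dots,\xi^k$. Answer with $f(x^k)+\frac\mu2\|r^k\|^2$ and $U\nabla f(x^k)+\mu r^k$. Treat the output as a last query $\xi^N$, and extend $U$ in the same way to $V_{N+1}+\R x^*$. The dimension $2N+3$ suffices for these extensions.

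The function $f(U^*\xi)+\frac\mu2\|\xi-UU^*\xi\|^2$ belongs to $\F$, agrees with all answers, and has the same initial error as $f$. Its error at $\xi^N$ is at least that of $f$ at $x^N$. The points $x^k$ come from a schedule, so $v\ge v(\Pi)=v_{\rm ran}(\Pi)$.
\end{proof}

\begin{remark}[Replaying an adaptive rule]
Take any rule with a worst-case guarantee valid in Hilbert spaces, and let $\Pi$ consist of the schedules it produces on all instances. Theorem~\ref{thm:minimax} says that one can store finitely many of these schedules and replay a random one, losing an arbitrarily small amount of the guarantee. This applies to line searches, adaptive restarts and the rules UGM-II and UGM-III of \cite{ZMY26}. It does not rule out gains on particular problems or in a fixed dimension. On $\R$, for example, one well-chosen step is exact.
\end{remark}

\section{A random schedule and its Lyapunov analysis}\label{sec:upper}
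From now on $\Delta_0=\Delta_1=f-f_*$. We analyze the following parameters, in which $c\in(0,1]$ is a small absolute constant.
\begin{mdframed}
\textbf{Random heavy ball.} Put $\gamma=\kappa^{-1/2}$, $h=c\kappa^{-1/6}$ and $b_{-1}=0$. Draw $b_0,b_1,\dots$ independently and uniformly from $[h,2h]$, and run \eqref{hb} with
\begin{equation}\label{rule}
q_k=e^{-\gamma(b_{k-1}+b_k)/2},\qquad\theta_k=\frac1{e^{\gamma b_k}-1}.
\end{equation}
\end{mdframed}
These parameters are $4$-regular, because $s\mapsto1-e^{-s}$ is concave and vanishes at $0$.

Normalize $L=1$, $x^*=0$ and $f_*=0$, so that $\mu=\gamma^2$. Split the $z$-update into two averages with factors $e^{-\gamma b_{k-1}/2}$ and $e^{-\gamma b_k/2}$, and call the intermediate point $\hat z^k$. The state $(x,v)=(x^k,\gamma(\hat z^k-x^k))$ is independent of $b=b_k$. With $g=\nabla f(x)$ and $a=(1-e^{-\gamma b/2})/\gamma$, the next state is given by
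\begin{equation}\label{step}
\bar v=e^{-\gamma b/2}v-ag,\qquad x^+=x+\frac{1-e^{-\gamma b}}\gamma\bar v,\qquad v^+=e^{-3\gamma b/2}\bar v-a\nabla f(x^+).
\end{equation}
We compare it with the undamped leapfrog step
\[
w=v-\tfrac b2g,\qquad x'=x+bw,\qquad g'=\nabla f(x'),\qquad v'=w-\tfrac b2g'.
\]
Define
\[
H(x,v)=f(x)+\tfrac12\|v\|^2,\qquad\cE(x,v)=f(x)+\tfrac12\|v+\gamma x\|^2 .
\]
In the next two lemmas we assume $\cE(x,v)=1$. This loses no generality: replacing $f$ by $r^{-2}f(r\,\cdot)$ and dividing the state by $r$ divides all energies by $r^2$. By \eqref{basic}, the vectors $g$, $v$ and $\gamma x$ are then $O(1)$.

\begin{lemma}[Effect of damping]\label{lem:damp}
We have $x^+=x'+O(\gamma h^2)$, $v^+=v'-2\gamma bv+O(\gamma h^2)$, and
\[
\cE(x^+,v^+)-\cE(x,v)\le H(x',v')-H(x,v)-\gamma b+O(\gamma h^2).
\]
\end{lemma}
\begin{proof}
The first two claims follow by expanding \eqref{step}. They give
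\[
\cE(x^+,v^+)=\cE(x',v')-2\gamma b\ip{v+\gamma x}{v}+O(\gamma h^2).
\]
Now $\cE=H+\gamma\ip xv+\frac{\gamma^2}2\|x\|^2$. Applying \eqref{basic} at $x$ and at $x'$ yields
\begin{align*}
\ip{x'}{v'}-\ip xv&=b\|w\|^2-\tfrac b2\big(\ip gx+\ip{g'}{x'}\big)
\le b\Big(\|v\|^2-f(x)-\tfrac{\gamma^2}2\|x\|^2\Big)+O(h^2).
\end{align*}
Also $\frac{\gamma^2}2(\|x'\|^2-\|x\|^2)=\gamma^2b\ip xv+O(\gamma h^2)$. The terms linear in $b$ add up to $-\gamma b\big(\cE(x,v)+\frac12\|v\|^2\big)\le-\gamma b$.
\end{proof}

The change of $H$ can be of order $h^2$. We add a correction that reduces its expectation to order $h^4$. Let $r(s)=\E[(b/2-s)1_{\{0\le s<b\}}]$, so that $\int r=0$. Let $\psi$ vanish on $(-\infty,0)$ and solve the renewal equation
\begin{equation}\label{renew}
\psi(s)=r(s)+\E\,\psi(s-b).
\end{equation}
We use the following form of the renewal theorem \cite[Ch.~VII]{A03}. If $b>0$ has a bounded density with compact support, and $r$ is bounded with compact support, then $\psi(s)\to\int r/\E b$ exponentially fast. Here the limit is zero. By \eqref{renew}, $\psi$ is Lipschitz on $[0,\infty)$, with $\psi'(s)=r'(s)+(\psi(s-h)-\psi(s-2h))/h$ almost everywhere. Scaling from $h=1$ gives an absolute constant $C$ such that
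\begin{equation}\label{decay}
|\psi(s)|/h+|\psi'(s)|\le Ce^{-s/(Ch)}\qquad\text{for almost every }s>0.
\end{equation}
To the state $(x,v)$ we attach
\begin{gather*}
X(s)=x+sv-\tfrac{s^2}2g,\qquad F(s)=f(X(s)),\qquad Q(s)=F'(s)-F'(0)+\tfrac s2\|g\|^2,\\
\Phi(x,v)=\int_0^\infty\psi(s)Q'(s)\,ds=-\int_0^\infty\psi'(s)Q(s)\,ds .
\end{gather*}

\begin{lemma}[Corrected energy]\label{lem:corr}
We have $\Phi(x,v)=O(h^2)$, $\Phi(x^+,v^+)=\Phi(x',v')+O(\gamma h^2)$, and
\[
\E\big[H(x',v')+\Phi(x',v')\big]=H(x,v)+\Phi(x,v)+O(h^4).
\]
\end{lemma}
\begin{proof}
Since $F'(s)=\ip{\nabla f(X(s))}{v-sg}$, we have $Q(s)=O(s(1+s)^2)$. Changing the state by $O(\gamma h)$ changes $Q(s)$ by $O(\gamma h(1+s)^3)$. Together with \eqref{decay}, this proves the first two claims.

Next, $F'(0)=\ip g{w+\frac b2g}$ and $F'(b)=\ip{g'}{w-\frac b2g}$. Expanding $\|v'\|^2-\|v\|^2$ gives
\begin{align}
H(x',v')-H(x,v)&=F(b)-F(0)-\tfrac b2\big(F'(0)+F'(b)\big)+\tfrac{b^2}8\|g'-g\|^2\notag\\
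&=\int_0^b(b/2-s)Q'(s)\,ds+O(h^4).\label{trap}
\end{align}
Let $\tilde X,\tilde F,\tilde Q$ belong to $(x',v')$. Then $\tilde X(s)-X(s+b)=-\frac12s(s+b)(g'-g)$, where $g'-g=O(h)$. It follows that
\[
\tilde F'(s)-F'(s+b)=-(s+b/2)\ip g{g'-g}+O\big(h^3(1+s/h)^3\big).
\]
Since $\frac12(\|g'\|^2-\|g\|^2)=\ip g{g'-g}+O(h^2)$, we obtain
\[
\tilde Q(s)=Q(s+b)-Q(b)+O\big(h^3(1+s/h)^3\big).
\]
By \eqref{decay} and integration by parts, $\Phi(x',v')=\int_0^\infty\psi(s-b)Q'(s)\,ds+O(h^4)$. Add \eqref{trap}, take expectations, and use \eqref{renew}.
\end{proof}

\begin{theorem}\label{thm:upper}
If $c$ is sufficiently small, then for every $f\in\F$ and $N\ge0$ the rule \eqref{rule} gives
\[
\E[f(x^N)-f_*]\le8\Big(1-\frac c4\kappa^{-2/3}\Big)^N\big(f(x^0)-f_*\big).
\]
\end{theorem}
\begin{proof}
Let $V=\cE+\Phi$. For small $c$, Lemma~\ref{lem:corr} gives $\cE/2\le V\le2\cE$. We have $h^4=c^3\gamma h$ and $\gamma h^2\le c\gamma h$. The two lemmas therefore yield
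\[
\E\,V(x^+,v^+)\le V(x,v)-\big(\gamma h-O(h^4+\gamma h^2)\big)\cE(x,v)\le(1-\gamma h/4)V(x,v).
\]
Iterate this inequality. Finally, $f\le\cE$ always, and $\cE(x^0,0)\le2f(x^0)$ by \eqref{basic}.
\end{proof}

\section{A matching lower bound for varying parameters}\label{sec:lower}
We now show that the $h^4$ term in Lemma~\ref{lem:corr} reflects a real obstruction. An oscillator of unit amplitude, sampled with time step $h$, visits points about $h$ apart. Smoothness allows a force of order $h$ to be hidden at each of them. This force gives a resting oscillator energy of order $h^4$, and the first oscillator loses nothing provided that it never returns. Repeating the construction makes the energy grow exponentially.

Let $\kappa\ge3$, $R\ge2$ and $\Lambda=R\log\kappa$, and assume
\begin{equation}\label{Nsmall}
1\le N\le\kappa^{2/3}\Lambda^{-A}.
\end{equation}
Here $A$ is a large absolute constant, on which the implied constants do not depend. In particular $\kappa\ge\Lambda^A$. Write $\tau_k=1-q_k$ and $\sigma_k=1/(1+\theta_k)$. Each schedule in $\Pi_{N,R}$ satisfies
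\begin{equation}\label{box}
\tau\le\tau_k\le2R\tau,\qquad\sigma\le\sigma_k\le2R\sigma
\end{equation}
for some $\tau,\sigma\in\{1,\frac12,\frac14,\dots\}$. Put $\vartheta=\min\{\tau,\sigma\}$. Quadratics will handle all such pairs except those with
\begin{equation}\label{mid}
\vartheta\ge\frac1{20RN},\qquad\kappa\tau\sigma\le24 .
\end{equation}
Until Theorem~\ref{thm:lower}, we fix a pair satisfying \eqref{mid}.

\subsection{Free oscillators rarely return}
Scaling $f$, $\mu$ and $L$ by a common factor does not change \eqref{hb}. We choose $L=200R^2$, so that $\mu\le1/2$. Put
\[
h^2=\frac{\tau\sigma}{2\mu}=\frac{\kappa\tau\sigma}{400R^2},\qquad
T_*=\frac1{40R\max\{\tau,\sigma\}},\qquad
W_k=\prod_{i=1}^k(1-\tau_i)(1-\sigma_{i-1}).
\]
Then $4Rh\le1$, $T_*\le N/2$, and $W_k\in[\frac12,1]$ for $k\le T_*$. Set $p^0=0$ and $p^{k+1}=\sigma(z^{k+1}-x^k)/(2hW_k)$. For $k\le T_*$, iteration \eqref{hb} becomes
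\begin{equation}\label{sympl}
p^{k+1}=p^k-a_k\nabla f(x^k),\qquad x^{k+1}=x^k+b_kp^{k+1},
\end{equation}
where $a_k=h\tau_k/(\tau W_k)$ and $b_k=2hW_k\sigma_k/\sigma$ lie in $[h,4Rh]$. The next lemma holds for every coefficient sequence, including resonant ones. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:disp}
Let $\rho\ge2$, $\rho h\le1$ and $a_k,b_k\in[h,\rho h]$. Let $\omega$ be uniform on $[1,2]$, and define
\[
u_0=0,\quad p_1=1,\qquad u_k=u_{k-1}+b_kp_k,\quad p_{k+1}=p_k-\omega^2a_ku_k\quad(k\ge1).
\]
There is an absolute constant $C_0$ such that, with $\delta=\rho^{-C_0}$,
\[
\Pr\big(|u_k-u_l|\le\delta h\big)\le\tfrac12\qquad\text{for all }0\le l<k .
\]
\end{lemma}

\subsection{Construction of a random function}
Take $\delta$ from Lemma~\ref{lem:disp} with $\rho=4R$. Let $d=\lceil2\log_2\kappa\rceil$ and $\eta=c_0d^{-3}$, where $c_0>0$ is a small absolute constant. Define
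\begin{gather*}
\varsigma=\tau\sigma/2,\qquad\phi_0=\mu\varsigma^2,\qquad\ell_r=\delta h^2\phi_r,\qquad\phi_{r+1}=\eta\ell_r,\\
m=\lceil64(\delta\eta h^2)^{-2}\rceil,\qquad D=\lfloor T_*/m\rfloor-1,\qquad T=Dm+1\le T_*,\qquad B_0=4^{D-1}\ell_0 .
\end{gather*}
By \eqref{Nsmall} and \eqref{mid}, we have $T_*/m\ge\Lambda^{-O(1)}\kappa^2\tau\sigma\vartheta\ge\Lambda^{3A-O(1)}N\vartheta$. Since $N\vartheta\ge1/(20R)$, a large $A$ gives
\begin{equation}\label{depth}
D\ge\Lambda^A(1+N\vartheta).
\end{equation}
In particular $T_*\ge1$, so all $\tau_k,\sigma_k\le1/20$.

The variables are two scalars $t,\xi$ and a vector $\mathbf u$. The latter has one block in $\R^d$ for each node of a finite rooted tree of depth $D$. Each node receives frequencies $\omega_1,\dots,\omega_d$ uniform on $[1,2]$ and an offset $o$ uniform on $[0,1]^d$, all independently. We write $\one=(1,\dots,1)\in\R^d$. The function $f$ is the sum of the following terms.
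\begin{enumerate}
\item[(1)] \emph{Quadratic terms.} These are $\frac\mu2(t^2+\xi^2)$ and, for each block $u$, the term $\frac12\sum_i\omega_i^2u_i^2$.

\item[(2)] \emph{Gates.} Fix a smooth product bump $\chi:\R^d\to[0,1]$ supported in $(0,1)^d$ and equal to $1$ on the \emph{core} $[\frac1{4d},1-\frac1{4d}]^d$. The core has volume at least $\frac12$. The first and second partial derivatives of $\chi$ can be taken to be $O(d)$ and $O(d^2)$.

A node of depth $r<D$ has one child for each cube $\ell_r(o+\iota+[0,1]^d)$, with $\iota\in\mathbb Z^d$ and $\|\iota\|_\infty\le M_0$, that does not contain the origin. The integer $M_0$ is chosen below. If $u$ and $u'$ are the blocks of the parent and the child, add
\[
\eta\ell_r^2\,\chi(u/\ell_r-o-\iota)\,\sin\big(\ip\one{u'}/\ell_r\big).
\]

\item[(3)] \emph{A trigger.} Let $\Gamma(0)=0$ and $\Gamma'(s)=\min\{\max\{s,0\},1\}$. With $u$ the root block, add
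\[
\mu\,\Gamma\big(t-1+\varsigma+\varsigma\sin\ip\one u\big).
\]

\item[(4)] \emph{A ratchet.} Draw $B$ uniformly from $[B_0,2B_0]$, independently of everything else. Add half the squared distance from $(\mathbf u,\xi)$ to the convex set $\{\|\mathbf u\|\le B+\xi\}$.
\end{enumerate}
The initial point has $t=1$, $\xi=0$ and $\mathbf u=0$.

Suppose a resting block of depth $r$ receives the additional gradient $\phi_r\one$ at time $j$, and afterwards follows \eqref{sympl} under its own quadratic term. We call $u^j=0,u^{j+1},\dots,u^T$ its \emph{free trajectory from time $j$}. Free trajectories are bounded uniformly over all frequencies and all schedules satisfying \eqref{box}. Choose $M_0$ so large that the range $\|\iota\|_\infty\le M_0$ covers them. The law of $f$ then depends on $(\tau,\sigma)$, but not on the schedule.

\begin{lemma}
The function $f$ belongs to $\F$, its minimizer is $0$, and $f(x^0)-f_*\le1$.
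\end{lemma}
\begin{proof}
Each gate has Hessian norm $O(\eta d^3)$. At any point, a block takes part in at most one active gate as a parent and one as a child. Splitting the gates by the parity of their depth shows that their sum has Hessian norm at most $\frac14$ for small $c_0$.

The trigger has a Lipschitz gradient. Almost everywhere, its Hessian is a positive semidefinite matrix of norm at most $\mu(1+\varsigma^2d)\le1$, plus a matrix on the root block of norm at most $\mu\varsigma d\le\frac14$. The ratchet is convex and $1$-smooth. All negative curvature is thus confined to $\mathbf u$, where the quadratic terms have curvature in $[1,4]$. Since $\mu\le\frac12$ and $L\ge7$, we get $f\in\F$.

Every term and its gradient vanish at $0$, and $f(x^0)=\mu(1+\varsigma^2)/2\le1$.
\end{proof}

\subsection{Growth of the error}
\begin{lemma}\label{lem:growth}
Run any schedule satisfying \eqref{box} on $f$ with the ratchet omitted. Then $\|\mathbf u^T\|\ge2B_0$ with probability at least $4^{-D-1}$.
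\end{lemma}
\begin{proof}
At time $0$ the trigger contributes the gradient $\phi_0\one$ to the root. After this step, the $t$-coordinates of $x^1$ and $z^1$ are at most $1-2\varsigma$. Whenever $t\le1-2\varsigma$, the trigger has zero gradient and the $t$-coordinate of $x-\nabla f(x)/\mu$ is $0$. Both updates in \eqref{hb} are averages, so the trigger never acts again.

We define \emph{good} nodes recursively. The root is \emph{struck} at time $0$. A node of depth $r$ struck at time $j$ is good if the points of its free trajectory from time $j$ are pairwise more than $\ell_r$ apart in $\|\cdot\|_\infty$. A child of a good node is struck at time $k\in(j,j+m]$ if the point $u^k$ of that trajectory lies in the core of the child's cube.

A good node actually follows its free trajectory up to time $T$. To see this, note that a block stays at $0$ until its parent first enters its cube, because its own gates vanish near $0$. Argue by induction on depth and on time. By separation, a good node never enters the same cube twice. So the child of its current cube is still at $0$, and the sine factor makes the gradient of that gate with respect to the parent vanish. If the parent lies in the core, the child receives exactly $\eta\ell_r\one=\phi_{r+1}\one$. It receives nothing more from the parent afterwards. This completes the induction.

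Whether and when a node is struck depends only on the random data of its ancestors. Condition on these data. Each coordinate of the node's free trajectory is $-a_j\phi_r$ times a sequence of the kind in Lemma~\ref{lem:disp}, and $a_j\phi_r\delta h\ge\ell_r$. A given pair of times therefore violates separation with probability at most $2^{-d}$. There are at most $\kappa^2/2$ pairs, so the node is good with probability at least $\frac12$.

The node's offset is independent of its free trajectory. Hence each of the next $m$ points lies in a core with probability at least $\frac12$. If the node is good, separation shows that these cubes are distinct and do not contain the origin.

Let $Z$ be the number of good nodes of depth $D$. We have shown that $\E Z\ge\frac12(m/4)^D$, and clearly $Z\le m^D$. Thus $Z\ge\frac14(m/4)^D$ with probability at least $4^{-D-1}$. Each of these nodes is struck before time $T$, so its block has norm greater than $\ell_D$ at time $T$. On this event,
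\[
\|\mathbf u^T\|^2\ge\tfrac14(m/4)^D(\delta\eta h^2)^{2D}\ell_0^2\ge\tfrac14\,16^D\ell_0^2=(2B_0)^2 .\qedhere
\]
\end{proof}

The ratchet transfers this growth to a coordinate in which later steps cannot cancel it.

\begin{lemma}\label{lem:ratchet}
Every schedule satisfying \eqref{box} has $\E[f(x^N)-f_*]\ge\kappa$.
\end{lemma}
\begin{proof}
Condition on a run without the ratchet for which $\|\mathbf u^T\|\ge2B_0$. Let $k_0\le T$ be the first time with $\|\mathbf u^{k_0}\|>B$. The runs with and without the ratchet agree through time $k_0$, and $\xi^{k_0}=0$. The $T$ intervals $[\|\mathbf u^k\|-B_0/(2T),\|\mathbf u^k\|)$, $1\le k\le T$, have total length $B_0/2$. So $\|\mathbf u^{k_0}\|-B\ge B_0/(2T)$ with conditional probability at least $\frac12$.

Let $-\lambda_k$ be the $\xi$-derivative of the ratchet at time $k$. Its convex set is mapped into itself when $\xi$ increases, so $\lambda_k\ge0$ for all $k$. On the event above, $\lambda_{k_0}=(\|\mathbf u^{k_0}\|-B)/2\ge B_0/(4T)$. If $\zeta^k$ is the $\xi$-coordinate of $z^k$, then
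\[
\zeta^{k+1}=(1-\tau_k)\zeta^k+\tau_k\lambda_k/\mu,\qquad
\xi^{k+1}=(1-\sigma_k)\xi^k+\sigma_k\zeta^{k+1}.
\]
All terms are nonnegative. Follow the contribution of $\lambda_{k_0}$ through the first recursion if $\tau\le\sigma$, and through the second otherwise. This gives $\xi^N\ge(\tau\sigma/\mu)\lambda_{k_0}e^{-4RN\vartheta}$.

The numbers $\mu$, $\tau\sigma$, $\ell_0$ and $1/T$ are at least $\kappa^{-O(1)}$, and $f(x^N)-f_*\ge\frac\mu2(\xi^N)^2$. Lemma~\ref{lem:growth} now yields
\[
\E[f(x^N)-f_*]\ge\kappa^{-O(1)}\,4^{-D}\,16^D\,e^{-8RN\vartheta},
\]
which exceeds $\kappa$ by \eqref{depth}.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $A$ with the following property. Let $\kappa\ge3$, $R\ge2$ and $1\le N\le\kappa^{2/3}/(R\log\kappa)^A$. Then there are a function $f\in\F$ on a finite-dimensional space and a point $x^0$ such that every $R$-regular choice of parameters in \eqref{hb} gives
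\[
f(x^N)-f_*>\tfrac12\big(f(x^0)-f_*\big).
\]
\end{theorem}
\begin{proof}
Draw an instance as follows.
\begin{itemize}
\item With probability $\frac34$, take $\frac\mu2x^2$ on $\R$ with initial error $1$.
\item With probability $\frac18$, take $\frac\lambda2x^2$ with initial error $1$, where $\lambda$ has the arcsine law on $[\mu,L]$.
\item With probability $\frac18$, pick uniformly a dyadic pair $(\tau,\sigma)$ satisfying \eqref{mid} and take its random function. There are $O(\log^2\kappa)\le\kappa/8$ such pairs. If there are none, take any instance.
\end{itemize}
Fix a schedule in $\Pi_{N,R}$, with $(\tau,\sigma)$ as in \eqref{box}. There are three cases.
\begin{enumerate}
\item[(i)] Suppose $\vartheta<1/(20RN)$. On the first quadratic,
\[
x^N/x^0\ge\max\Big\{\prod_k(1-\tau_k),\ \prod_k(1-\sigma_k)\Big\}\ge0.9 .
\]
The expected error is at least $\frac34\cdot0.81>0.6$.
\item[(ii)] Suppose $\kappa\tau\sigma>24$. On the second quadratic, $x^N/x^0$ is a polynomial of degree $N$ in $\lambda$ with leading coefficient $\prod_k(-\tau_k\sigma_k/\mu)$. By orthogonality of the Chebyshev polynomials, its mean square is at least $((\kappa-1)\tau\sigma/4)^{2N}\ge9$. The expected error is at least $9/8$.
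\item[(iii)] Otherwise \eqref{mid} holds, and Lemma~\ref{lem:ratchet} gives expected error at least $1$.
\end{enumerate}
Averaging over any distribution of schedules shows that $v_{\rm ran}(\Pi_{N,R})\ge0.6$. The set $\Pi_{N,R}$ is bounded, so Theorem~\ref{thm:minimax} provides the required instance.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for $R\ge4$ the least $N$ with $v(\Pi_{N,R})\le\frac12$ lies between $\kappa^{2/3}/(R\log\kappa)^A$ and $O(\kappa^{2/3})$. The exponent is therefore exactly $2/3$ whenever $4\le R\le\kappa^{o(1)}$.

\section{Concluding remarks}
For dimension-free worst-case guarantees, inspecting the function to choose scalar parameters is worth exactly as much as drawing them at random. In the heavy-ball iteration with regular parameters, either device lowers the exponent of $\kappa$ from $1$ to $2/3$ and no further. The GD step of UGM lowers it to $1/2$. Two questions remain open.
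\begin{enumerate}
\item[(i)] Theorem~\ref{thm:lower} does not cover restarts, occasional very long steps, or the negative $\theta_k$ suggested in \cite{ZMY26}. Theorem~\ref{thm:minimax} does cover them, and it reduces their optimal exponent to a question about random schedules.
\item[(ii)] The proof of Theorem~\ref{thm:minimax} is not constructive. It would be useful to bound the number of stored schedules, and the dimension beyond which adaptivity ceases to help.
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:disp}}\label{app}
Replace $-\omega^2$ by $s^2$, so that $u_j$ and $p_j$ become even real polynomials in $s$. Put $E_j=p_j+su_j$. On the axis $s=\mathrm i\omega$ we have $|E_j|^2=p_j^2+\omega^2u_j^2$. All integrals and $L^2$ norms below are taken on this axis with respect to
\[
dP=\frac{d\omega}{\pi(1+\omega^2)},
\]
the harmonic measure of the right half-plane at $s=1$. Fix $k$. We first prove
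\begin{equation}\label{szego}
\int|E_j/E_k|^2\,dP\le2\rho\qquad(1\le j\le k),
\end{equation}
an analogue of the Bernstein--Szeg\H o identity for orthogonal polynomials \cite{S05}.

\paragraph{Step 1: two continued fractions.}
The ratios $y_j=p_j/(su_j)$ satisfy
\[
1/y_1=b_1s,\qquad 1/y_{j+1}=b_{j+1}s+\frac1{a_js+y_j}.
\]
By induction, for $\operatorname{Re}s>0$ we have $u_j,p_j\ne0$ and $\operatorname{Re}y_j>0$. Hence $E_j=su_j(1+y_j)$ has no zeros there.

Write $E_k=A_jp_j+B_jsu_j$, where
\[
A_k=B_k=1,\qquad A_j=A_{j+1}+b_{j+1}sB_{j+1},\qquad B_j=B_{j+1}+a_jsA_j .
\]
On the axis these updates preserve $\operatorname{Re}(B_j\overline{A_j})=1$. The ratios $Y_j=B_j/A_j$ satisfy
\[
Y_k=1,\qquad Y_j=a_js+\frac1{b_{j+1}s+1/Y_{j+1}},
\]
so they also have positive real part when $\operatorname{Re}s>0$.

For $a,b\in[h,\rho h]$, consider the increasing map $Y\mapsto a+Y/(1+bY)$. It sends $2\rho$ to a value at most $2\rho$, because $a\le4\rho^2h/(1+2\rho h)$. It sends $1/\rho$ to a value at least $1/\rho$, because $a\ge b/\rho^2$. At $s=1$, both $Y_j$ and $1/y_j$ evolve by maps of this form. Therefore
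\begin{equation}\label{atone}
1/\rho\le Y_j(1)\le2\rho,\qquad u_j(1)\le2\rho\,p_j(1).
\end{equation}

\paragraph{Step 2: proof of \eqref{szego}.}
The rational function
\[
\Psi=\frac{1+y_jY_j}{y_j+Y_j}=\frac1{y_j+Y_j}+\frac1{1/y_j+1/Y_j}
\]
has positive real part in the right half-plane. On the axis, $y_j$ is imaginary, $\operatorname{Re}Y_j=|A_j|^{-2}$, and $E_k=A_jsu_j(y_j+Y_j)$. Thus, apart from finitely many points,
\[
\operatorname{Re}\Psi=\frac{(1+|y_j|^2)\operatorname{Re}Y_j}{|y_j+Y_j|^2}=\Big|\frac{E_j}{E_k}\Big|^2 .
\]
A positive harmonic function dominates the Poisson integral of its boundary values. So the integral in \eqref{szego} is at most $\Psi(1)\le\max\{Y_j(1),1/Y_j(1)\}\le2\rho$.

\paragraph{Step 3: Jensen's inequality.}
Let $J=(u_k-u_l)/E_k$, $t=(k-l)h$ and $t'=\min\{t,1\}\ge h$. Since $u_k-u_l=\sum_{j=l+1}^kb_jp_j$, inequality \eqref{szego} gives
\[
\|J\|_{L^2}\le\rho t\sqrt{2\rho},\qquad\|\omega J\|_{L^2}\le2\sqrt{2\rho}.
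\]
Use the first bound if $t\le1$, and otherwise the second together with $\int\log_+(1/|\omega|)\,dP<\infty$. In both cases
\begin{equation}\label{logplus}
\int\log_+(|J|/t')\,dP=O(\log\rho).
\end{equation}
At $s=1$, \eqref{atone} gives $p_{j+1}\le(1+2\rho^2h)p_j$ and $E_k\le3\rho p_k$. Hence
\[
J(1)\ge\frac h{3\rho}\sum_{i=0}^{k-l-1}(1+2\rho^2h)^{-i}\ge\frac1{3\rho}\cdot\frac t{1+2\rho^2t}\ge\frac{t'}{9\rho^3}.
\]
The function $J$ is rational and has no poles in the open right half-plane, so $\int\log|J|\,dP\ge\log J(1)$. Combined with \eqref{logplus}, this gives $\int\log_+(t'/|J|)\,dP=O(\log\rho)$. Also $|E_1|\ge1$ on the axis, so \eqref{szego} gives $\int\log_+(1/|E_k|)\,dP=O(\log\rho)$. Adding these two bounds,
\[
\int\log_+\frac h{|u_k-u_l|}\,dP=O(\log\rho).
\]
The density of $P$ on $[1,2]$ is at least $1/(5\pi)$. Markov's inequality now proves the lemma for a sufficiently large $C_0$. \qed

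\end{document}
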